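# Interpolation and Uniform Convergence under a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

Anthony and Bartlett characterized the classes of real-valued functions in which, for every target and every distribution, all approximate interpolants of a large random sample are close to the target. We study this property for a single distribution. We show that it still forces uniform convergence of empirical means, but at the cost of squaring the sample length. If $m$ examples suffice for interpolation with accuracy $\epsilon$ and failure probability $\delta$, then about $m/\epsilon^2+m^2/\ln(1/\delta)$ examples suffice for uniform convergence to within $O(\epsilon)$. For $\{0,1\}$-valued classes the second term is smaller by a factor $\epsilon$. Both bounds are best possible, apart from logarithms of the accuracy parameters.

## 1. Introduction

Suppose that a learner is shown the values of an unknown target function at random points, and returns some member of a class $\mathscr H$ that nearly matches them. The usual way to justify such a learner is to prove that empirical means converge to expectations uniformly over $\mathscr H$. Anthony and Bartlett [4] showed that nothing weaker will do if the guarantee is to hold for all distributions. All approximate interpolants generalize precisely when the fat-shattering function of $\mathscr H$ is finite, and this is also the condition for distribution-free uniform convergence [2]. Their bounds show that the two sample lengths are nearly proportional, up to changes in the accuracy parameters.

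For a given distribution, however, interpolation may succeed long before the fat-shattering function says that it must. This suggests the following question. If, under one fixed distribution, $m$ examples make every interpolant of every target accurate, must uniform convergence hold under that distribution, and after how many examples? We use the definition from [4], with arbitrary targets and with the distribution held fixed.

**Definition.** Let $P$ be a probability measure on $X$, and let $\mathscr H$ be a nonempty countable set of measurable functions from $X$ to $[0,1]$. A positive integer $m$ is *$(\eta,\gamma,\epsilon,\delta)$-sufficient* for $(\mathscr H,P)$ if, for every measurable $t:X\to\mathbb R$,
$$P^m\big\{\mathbf x:\ \exists h\in\mathscr H,\ \ |h(x_i)-t(x_i)|<\eta\ \ (1\le i\le m),\ \ P(|h-t|\ge\eta+\gamma)\ge\epsilon\big\}\le\delta .$$
We call the left-hand side the *failure probability* of $t$. If such an $m$ exists for all $\eta,\gamma,\epsilon,\delta\in(0,1)$, then $\mathscr H$ *approximates all targets from interpolated examples under $P$*.

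There are two reasons why this property might seem much weaker than uniform convergence. First, it says nothing about a target that cannot be interpolated, so the familiar device of labelling the sample at random gives little information. Second, the target is chosen before the sample, whereas a function that violates uniform convergence is chosen afterwards. We show that uniform convergence nevertheless follows, and we determine the cost. At fixed accuracy, the sample length grows from $m$ to at most the order of $m+m^2/\ln(1/\delta)$, and this order is attained.

The distribution-free theory, including its recent sharp forms [1, 3], does not answer the question, since it infers necessity by moving the distribution onto a shattered set. For a fixed distribution, Benedek and Itai [6] characterized the existence of *some* successful learning algorithm by finiteness of covering numbers. Success of *every* interpolating algorithm, for targets in $\mathscr H$, is known to be strictly weaker than uniform convergence (see [15] and Section 5). Talagrand [14] characterized the failure of uniform convergence by the shattering of almost all samples from some set of positive measure, but that result is qualitative.

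The closest quantitative work concerns passing from labels that depend on a sample to labels fixed in advance. Blanc and Valiant [9] do this at polynomial cost for statistical adversaries. For testing satisfiability, Blais and Seth [8] obtain a bound cubic in the arity of the constraints and linear in the size of the alphabet, up to logarithms. Bernasconi, Castiglioni, Celli, Farina and Malavolta [7] obtain a polylogarithmic dependence on the alphabet, with a higher power of the arity. Our upper bound uses the method of containers [5, 13], and is particularly indebted to Campos and Samotij [11]. We explain the connection in Section 3.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 draws some consequences.

## 2. Definitions and the main results

For independent points $x_1,\dots,x_n$ with distribution $P$, write $P_nh=\frac1n\sum_i h(x_i)$ and $Ph=\int h\,dP$. Let
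$$\Delta_n(\mathscr H)=\mathbb E\sup_{h\in\mathscr H}|P_nh-Ph| .$$
The class $\mathscr H$ is *Glivenko–Cantelli for $P$* if $\Delta_n(\mathscr H)\to0$. Our main result bounds $\Delta_n(\mathscr H)$ using a single sufficient sample length, at a single choice of the parameters.

**Theorem 2.1.** *There is an absolute constant $K$ with the following property. Suppose that $\eta,\gamma,\epsilon,\delta\in(0,1/2]$ and that $m$ is $(\eta,\gamma,\epsilon,\delta)$-sufficient for $(\mathscr H,P)$.*

(a) *We have $\Delta_n(\mathscr H)\le 6(\eta+\gamma)+K\epsilon$ whenever*
$$n\ge\left(\frac m{\epsilon^2}+\frac{m^2}{\ln(1/\delta)}\right)\ln^5\frac1{\eta\epsilon}.$$

(b) *If $\mathscr H$ is $\{0,1\}$-valued, then $\Delta_n(\mathscr H)\le K\epsilon$ whenever*
$$n\ge\left(\frac m{\epsilon^2}+\frac{\epsilon m^2}{\ln(1/\delta)}\right)\ln^3\frac2{\epsilon}.$$

The logarithmic factors do not involve $m$ or $\delta$. The next result shows that, apart from these factors, neither bound can be improved.

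**Theorem 2.2.** *For every $A\ge1$ there is a $c>0$ with the following property. Suppose that $\eta,\gamma,\delta\in(0,1/2]$, that $0<\epsilon\le c$, and that $m\ge\ln(1/\delta)/(c\epsilon)$ is an integer.*

(a) *If $\eta\le\gamma\epsilon/10$, there are a distribution $P$ on a finite set and a class $\mathscr H$ for which $m$ is $(\eta,\gamma,\epsilon,\delta)$-sufficient, but $\Delta_n(\mathscr H)>A\epsilon$ whenever*
$$n\le c\left(\frac m{\epsilon^2}+\frac{m^2}{\ln(1/\delta)}\right).$$

(b) *There are a distribution $P$ on a finite set and a $\{0,1\}$-valued class $\mathscr H$ for which $m$ is $(\eta,\gamma,\epsilon,\delta)$-sufficient, but $\Delta_n(\mathscr H)>A\epsilon$ whenever*
$$n\le c\left(\frac m{\epsilon^2}+\frac{\epsilon m^2}{\ln(1/\delta)}\right).$$

To compare the two theorems, take $\gamma=\epsilon$, $\eta=\epsilon^2/10$ and $A=K+12$. We also obtain a fixed-distribution counterpart of the characterization in [4].

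**Corollary 2.3.** *The class $\mathscr H$ approximates all targets from interpolated examples under $P$ if and only if it is Glivenko–Cantelli for $P$.*

## 3. The upper bound

We first treat exact interpolation on a finite domain. Until the proof of Theorem 2.1, $X$ is finite, every point of $X$ has positive probability, $Y\subseteq[0,1]$ has $q\ge2$ elements, and $\mathscr F\subseteq Y^X$ is nonempty. We fix $\rho>0$, $0<\epsilon\le1/2$ and $\ln2\le L\le m$, and assume that, for every $t\in Y^X$,
$$P^m\big\{\mathbf x:\ \exists h\in\mathscr F,\ \ h(x_i)=t(x_i)\ \ (1\le i\le m),\ \ P(|h-t|\ge\rho)\ge\epsilon\big\}\le e^{-L}.\tag{3.1}$$
We identify each function with its graph, a subset of $X\times Y$.

The plan is to cover $\mathscr F$ by small balls, and to show that no function is far from the centre of its ball at many sample points. For this we trap such points in a set of small measure, a *container*, that has a short description.

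The model for the argument is [11, Theorem B], which concerns a family of subsets of a finite set $V$ that is closed under taking subsets. For $0<p\le\theta<1$, each member lies in a container $C$ determined by at most $p|V|/\theta$ of its elements, and a $p$-random subset of $C$ belongs to the family with probability at least $(1-p)^{\theta|C|}$. With $p|V|=m$ and $\theta$ of order $L/m$, the quantity $m^2/L$ is already visible there. In our setting the class has no closure property, and a target must be matched on the whole sample. We also need the correct power of $\epsilon$ and only a polylogarithmic dependence on $q$. We therefore use a different construction, based on the functions that best fit a random labelled sample.

The covering step is the packing argument of Benedek and Itai [6]. For $g\in\mathscr F$, let
$$\mathscr F_g=\{h\in\mathscr F:\ P(|h-g|\ge\rho)<\epsilon\}.$$

**Lemma 3.1.** *There is a set $G\subseteq\mathscr F$ with $|G|\le2q^m$ and $\mathscr F=\bigcup_{g\in G}\mathscr F_g$.*

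**Proof.** Take $G$ maximal subject to $P(|g-g'|\ge\rho)\ge\epsilon$ for distinct $g,g'\in G$. Maximality gives the covering property. By (3.1) with $t=g$, the probability that no other member of $G$ agrees with $g$ on a sample of length $m$ is at least $1/2$. On any given sample, this can happen for at most $q^m$ members of $G$. Hence $|G|/2\le q^m$. □

For a measure $\mu$ on a finite set, $\mathrm{Po}(\mu)$ denotes the random multiset in which the multiplicities of the elements $w$ are independent Poisson variables with means $\mu(w)$. Listed in random order, it is a Poisson number of independent draws from the normalization of $\mu$. Unions of independent Poisson multisets are Poisson, as are their independent thinnings. If $\Pi\sim\mathrm{Po}(\mu)$ and $\Pi-w$ is $\Pi$ with one copy of $w$ removed, then Mecke's identity states that, for $F\ge0$,
$$\mathbb E\sum_{w\in\Pi}F(w,\Pi-w)=\sum_w\mu(w)\,\mathbb EF(w,\Pi).\tag{3.2}$$
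Elements of multisets are always counted with multiplicity. Also, if $V$ is a Poisson variable or a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{-V}\le e^{-(1-1/e)\mathbb EV}$, and so
$$\Pr(V\le v)\le\exp\left(v-\tfrac58\mathbb EV\right).\tag{3.3}$$

Call $x\in X$ *heavy* if $P(x)>\epsilon/L$. There are at most $L/\epsilon$ heavy points. For $g\in G$, let
$$\Omega_g=\{(x,y)\in X\times Y:\ x\text{ is not heavy and }|y-g(x)|\ge2\rho\}.$$
A measure $\nu$ on $\Omega_g$ is *admissible* if $\nu(\{x\}\times Y)\le P(x)$ for all $x$. In the next two lemmas, $g\in G$ and $f\in\mathscr F_g$ are fixed.

**Lemma 3.2.** *Let $\nu$ be admissible, with total mass at least $10\epsilon$. Let $\Pi\sim\mathrm{Po}(8m\nu)$ and $Z\sim\mathrm{Po}(8mP)$ be independent. Then the probability that some $h\in\mathscr F_g$ contains every element of $\Pi$ and agrees with $f$ on $Z$ is at most $e^{-L/2}$.*

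**Proof.** Retain each element $x$ of $Z$ independently with probability $1-\nu(\{x\}\times Y)/P(x)$, label the retained points by $f$, and add them to $\Pi$. The result has distribution $\mathrm{Po}(8m\nu')$, where $\nu'\ge\nu$ is a probability measure on $X\times Y$ with first marginal $P$. List it in random order as $(x_1,y_1),\dots,(x_N,y_N)$.

Define a random target $t$ as follows. If $x$ appears in the list, $t(x)$ is the label of its first appearance. Otherwise, draw $t(x)$ independently from $\nu'(x,\cdot)/P(x)$. Given $(N,x_1,\dots,x_N)$, the values $t(x)$ are independent, with distributions $\nu'(x,\cdot)/P(x)$. Thus $t$ is independent of $(N,x_1,\dots,x_N)$. Any $h$ as in the statement agrees with $t$ at $x_1,\dots,x_N$.

The variable
$$V=\frac L\epsilon\sum_xP(x)\,\mathbf 1\{(x,t(x))\in\Omega_g\}$$
is a sum of independent $[0,1]$-valued variables, and $\mathbb EV\ge10L$. By (3.3),
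$$\Pr(V\le2L)\le e^{-4L}\qquad\text{and}\qquad\Pr(N<m)\le e^{-4m}\le e^{-4L}.$$
If $V>2L$, then $P(|t-g|\ge2\rho)>2\epsilon$, so every $h\in\mathscr F_g$ has $P(|h-t|\ge\rho)\ge\epsilon$. Applying (3.1) conditionally on $t$ and $N$, we find that the probability in the statement is at most $e^{-L}+2e^{-4L}$. This is at most $e^{-L/2}$, because $e^{-L}\le1/2$. □

Now let $\sigma$ be a subset of the graph of $f$, and let $\Pi$ and $Z$ be multisets in $X\times Y$ and $X$ respectively. Call $h\in\mathscr F_g$ *feasible* if it contains $\sigma$ and agrees with $f$ on $Z$. In particular, $f$ is feasible. Call $h$ *optimal* if it is feasible and, subject to this, maximizes the number $|h\cap\Pi|$ of elements of $\Pi$ that it contains. Let $U(\sigma,\Pi,Z)$ be the union of the graphs of all optimal functions, and put
$$R=\lceil2560\,\epsilon m/L\rceil .$$

The following lemma is the main step. A small $\sigma$ makes $U$ very likely to contain each of any prescribed collection of points of $f$. Yet, whatever $\sigma$ is, intersecting $R$ independent copies of $U$ removes at least half of the mass on average.

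**Lemma 3.3.** *Let $\nu$ be admissible, with total mass $40\epsilon$. Let $\Pi\sim\mathrm{Po}(16m\nu)$ and $Z\sim\mathrm{Po}(8mP)$ be independent, and write $p_\sigma(w)=\Pr(w\notin U(\sigma,\Pi,Z))$.*

(a) *For every $S\subseteq f$ and $\theta>0$, there is a set $\sigma\subseteq S$ with $|\sigma|\le640\epsilon m/\theta$ such that $p_\sigma(w)\le\theta$ for all $w\in S$.*

(b) *For every $\sigma\subseteq f$, we have $\sum_w\nu(w)(1-p_\sigma(w))^R\le20\epsilon$.*

**Proof.** (a) Let $\Phi(\sigma)$ be the expected maximum of $|h\cap\Pi|$ over feasible $h$. Then $0\le\Phi(\sigma)\le\mathbb E|\Pi|=640\epsilon m$. Adding $w\in S$ to $\sigma$ never increases the maximum, and lowers it by at least one when $w\notin U(\sigma,\Pi,Z)$. Hence
$$\Phi(\sigma\cup\{w\})\le\Phi(\sigma)-p_\sigma(w).$$
Start with $\sigma=\emptyset$, and keep adding an element $w\in S$ with $p_\sigma(w)>\theta$ for as long as one exists. The process stops after at most $640\epsilon m/\theta$ steps.

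(b) Let $T=\{w\in\Omega_g:p_\sigma(w)<2/R\}$. Choose an optimal function $h^*$, and let $D$ be the number of elements of $\Pi$ that lie in $T$ but not in $h^*$.

If $w\in\Pi$ and $w\notin h^*$, then $w\notin U(\sigma,\Pi-w,Z)$. Otherwise some $h$ containing $w$ would be optimal for $\Pi-w$, and then
$$|h\cap\Pi|=|h\cap(\Pi-w)|+1\ge|h^*\cap(\Pi-w)|+1=|h^*\cap\Pi|+1,$$
contrary to the choice of $h^*$. It follows from (3.2) that
$$\mathbb ED\le16m\sum_{w\in T}\nu(w)p_\sigma(w)\le\frac{1280\,\epsilon m}{R}\le\frac L2 .$$

Form $\Pi'$ by retaining, independently with probability $1/2$, each element of $\Pi$ that lies in $T$. Then $\Pi'\sim\mathrm{Po}(8m\nu|_T)$, and $\Pi'$ is independent of $Z$. By Jensen's inequality, $h^*$ contains all of $\Pi'$ with probability
$$\mathbb E\,2^{-D}\ge2^{-L/2}>e^{-L/2}.$$
Since $h^*$ belongs to $\mathscr F_g$ and agrees with $f$ on $Z$, Lemma 3.2 shows that $\nu(T)<10\epsilon$. Outside $T$ we have $(1-p_\sigma(w))^R\le e^{-2}$. The sum in (b) is therefore at most $10\epsilon+40e^{-2}\epsilon<20\epsilon$. □

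To describe a container we shall have to record the values of $f$ on several copies of $Z$. We measure the cost of this as follows. Suppose that we are given positive probability distributions $\pi_g(\cdot\mid x)$ on $Y$, and a number $\kappa$, such that
$$\sum_xP(x)\ln\frac1{\pi_g(f(x)\mid x)}\le\kappa\qquad(g\in G,\ f\in\mathscr F_g).\tag{3.4}$$
Uniform distributions always give $\kappa=\ln q$. Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and put
$$J=\lceil2H_q\ln(H_q/\epsilon)\rceil,\qquad
\Lambda=\ln(2q^m)+\frac L\epsilon+8mJR\kappa+1280\,\epsilon mJ^2R\ln\frac{eqJ}\epsilon .$$

**Theorem 3.4.** *If (3.1) and (3.4) hold, then, for every $n$,*
$$\Delta_n(\mathscr F)\le3\rho+173\epsilon+\frac{2\Lambda}n+\sqrt{\frac{\ln(4q^m)}{2n}}.$$

**Proof.** For each $f\in\mathscr F$, fix $g_f\in G$ with $f\in\mathscr F_{g_f}$. Since $P|f-g_f|\le\rho+\epsilon$,
$$|P_nf-Pf|\le|P_ng_f-Pg_f|+3\rho+\epsilon+P_n(|f-g_f|\ge2\rho).$$
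Hoeffding's maximal inequality gives $\mathbb E\max_{g\in G}|P_ng-Pg|\le\sqrt{\ln(2|G|)/(2n)}$. It therefore suffices to prove that
$$\mathbb E\max_{f\in\mathscr F}P_n(|f-g_f|\ge2\rho)\le172\epsilon+2\Lambda/n.\tag{3.5}$$
Choose a maximizing $f$ as a function of the sample $\mathbf x=(x_1,\dots,x_n)$. Let $g=g_f$, and let $S$ be the set of pairs $(x_i,f(x_i))$ that lie in $\Omega_g$.

*Construction of the container.* For $C\subseteq X\times Y$, write $C(x)=\{y:(x,y)\in C\}$ and $\overline C=\{x:C(x)\ne\emptyset\}$. Call $C$ *large* if $P(\overline C)>40\epsilon$. For large $C$, define a measure on $C$ by
$$\nu_C(x,y)=\frac{40\epsilon}{P(\overline C)}\cdot\frac{P(x)}{|C(x)|}.$$
It has total mass $40\epsilon$, and it is admissible if $C\subseteq\Omega_g$. For $1\le j\le J$, $1\le r\le R$ and every large $C$, draw
$$Z_{jr}\sim\mathrm{Po}(8mP),\qquad\Pi^C_{jr}\sim\mathrm{Po}(16m\nu_C),$$
independently of one another and of $\mathbf x$. Denote this collection of multisets by $\omega$.

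Put $C_0=\Omega_g$, and define $C_1,\dots,C_J$ in rounds. Let $C=C_{j-1}$. If $C$ is not large, put $\sigma_j=\emptyset$ and $C_j=C$. Otherwise, let $\sigma_j\subseteq S$ be given by Lemma 3.3(a), with $\nu=\nu_C$ and $\theta=1/(2JR)$, and put
$$C_j=C\cap\bigcap_{r=1}^RU(\sigma_j,\Pi^C_{jr},Z_{jr}).$$
In either case $|\sigma_j|\le1280\epsilon mJR$. The set $\sigma_j$ is chosen as a function of $\mathbf x$ and $C_{j-1}$, so it is independent of the multisets used in round $j$.

Finally, let $B_0$ be the set of heavy points at which $|f-g|\ge2\rho$, and put $B=\overline{C_J}\cup B_0$.

*The container retains the sample points.* Given $\mathbf x$, each $w\in S$ belongs to $C_J$ with probability at least $1-JR\theta=1/2$. Hence
$$\mathbb EP_n(|f-g|\ge2\rho)\le2\,\mathbb EP_n(B).\tag{3.6}$$

*The container has small measure.* Let $W(C)=\sum_xP(x)H_{|C(x)|}$, so that $P(\overline C)\le W(C)\le H_qP(\overline C)$. If $C=C_{j-1}$ is large, then
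$$W(C)-W(C_j)\ge\sum_{x\in\overline C}P(x)\frac{|C(x)|-|C_j(x)|}{|C(x)|}=P(\overline C)\left(1-\frac{\nu_C(C_j)}{40\epsilon}\right).$$
Condition on $\mathbf x$ and the earlier rounds. By Lemma 3.3(b), the right-hand side has expectation at least $P(\overline C)/2\ge W(C)/(2H_q)$. So the variables $W_j=W(C_j)\mathbf 1\{C_j\text{ is large}\}$ satisfy
$$\mathbb EW_j\le\left(1-\frac1{2H_q}\right)\mathbb EW_{j-1},$$
and $\mathbb EW_J\le H_qe^{-J/(2H_q)}\le\epsilon$. Since $P(\overline{C_J})\le40\epsilon+W_J$ and $P(B_0)<\epsilon$, we obtain
$$\mathbb EP(B)\le42\epsilon.\tag{3.7}$$

*The container has a short description.* This step is a weighted form of the compression argument of [12]. Fix $\omega$. A *code* is a tuple $\mathbf c=(g,B_0,u,s)$, in which

- $g$ is a member of $G$ and $B_0$ is a set of heavy points;
- $u$ assigns a label in $Y$ to each element of each $Z_{jr}$;
- $s$ is a $J\times n$ array with entries in $Y\cup\{*\}$.

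Let $|s|$ be the number of entries of $s$ other than $*$. Given a code and a sample, run the rounds above with $\sigma_j=\{(x_i,s_{ji}):s_{ji}\ne*\}$, and with $u$ in place of the values of $f$ on the multisets $Z_{jr}$. If no function is feasible, take $U=\emptyset$. This produces a set $B_{\mathbf c}=\overline{C_J}\cup B_0$.

For a fixed code, $B_{\mathbf c}$ depends only on at most $|s|$ specified coordinates of $\mathbf x$. Conditioning on these coordinates, and using $1+(e-1)p\le e^{2p}$ for each of the others, we get
$$\mathbb E_{\mathbf x}\exp\big(nP_n(B_{\mathbf c})-|s|-2nP(B_{\mathbf c})\big)\le1.\tag{3.8}$$

Define a probability distribution $\mu$ on codes as follows. Choose $g$ and $B_0$ uniformly. Draw each label $u(z)$ independently from $\pi_g(\cdot\mid z)$. Let each entry of $s$ independently be $*$ with probability $1-\epsilon/J$, and otherwise be uniform on $Y$. Multiply (3.8) by $\mu(\mathbf c)$, sum over codes, and apply Jensen's inequality. This shows that, for any code $\mathbf c$ chosen as a function of $\mathbf x$,
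$$\mathbb E_{\mathbf x}\,nP_n(B_{\mathbf c})\le\mathbb E_{\mathbf x}\left[2nP(B_{\mathbf c})+|s|+\ln\frac1{\mu(\mathbf c)}\right].\tag{3.9}$$

Our set $B$ equals $B_{\mathbf c}$ for a code with $|s|\le1280\epsilon mJ^2R$ in which $u$ lists the values of $f$. Since $-\ln(1-\epsilon/J)\le2\epsilon/J$, this code satisfies
$$|s|+\ln\frac1{\mu(\mathbf c)}\le\ln(2q^m)+\frac L\epsilon+\sum_{j,r}\sum_{z\in Z_{jr}}\ln\frac1{\pi_g(f(z)\mid z)}+2\epsilon n+|s|\ln\frac{eqJ}\epsilon .$$
The functions $f$ and $g$ are independent of $\omega$, so by (3.4) the double sum has expectation at most $8mJR\kappa$. Averaging (3.9) over $\omega$ and using (3.7), we find that $\mathbb EP_n(B)\le86\epsilon+\Lambda/n$. Together with (3.6), this proves (3.5). □

**Proof of Theorem 2.1.** The hypothesis passes to subclasses, so by monotone convergence we may assume that $\mathscr H$ is finite. Put $L=\min(m,\ln(1/\delta))$. Then $\ln2\le L\le m$ and $\delta\le e^{-L}$. Moreover,
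$$R=O(1+\epsilon m/L),\qquad m^2/L\le m+m^2/\ln(1/\delta).$$
All implied constants in this proof are absolute.

(a) Let $Y$ consist of $q=\lceil1/\eta\rceil+1$ equally spaced points of $[0,1]$, including $0$ and $1$. Round each $h\in\mathscr H$ to a measurable $Y$-valued function $\tilde h$ with $|\tilde h-h|\le\eta/2$, and let $\mathscr F$ be the rounded class. It generates a finite partition of $X$, and we regard the cells of positive measure as the points of a finite domain.

Let $\rho=3\eta/2+\gamma$. At any point, $\tilde h=t$ implies $|h-t|<\eta$, and $|\tilde h-t|\ge\rho$ implies $|h-t|\ge\eta+\gamma$. Hence (3.1) holds.

Write $\ell=\ln(1/(\eta\epsilon))$ and take $\kappa=\ln q$. Then $\kappa$ and $\ln(eqJ/\epsilon)$ are $O(\ell)$, and $J=O(\ell^2)$. For $n$ as in the statement,
$$\Lambda=O\big(\ell^5(m/\epsilon+\epsilon m^2/L)\big)=O(\epsilon n),\qquad\ln(4q^m)=O(\epsilon^2n).$$
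Theorem 3.4 now gives
$$\Delta_n(\mathscr H)\le\eta+\Delta_n(\mathscr F)\le\eta+3\rho+O(\epsilon)\le6(\eta+\gamma)+O(\epsilon).$$

(b) Take $Y=\{0,1\}$, $\mathscr F=\mathscr H$ and $\rho=\epsilon$, and pass to the cells as before. Since $\eta+\gamma\le1$, condition (3.1) holds. Let $\pi_g(\cdot\mid x)$ give probability $1-\epsilon$ to $g(x)$. Then (3.4) holds with $\kappa=\epsilon\ln(1/\epsilon)+2\epsilon$. With $\ell=\ln(2/\epsilon)$ we have $J=O(\ell)$, and so
$$\Lambda=O\big(\ell^3(m/\epsilon+\epsilon^2m^2/L)\big)=O(\epsilon n),\qquad\ln(4q^m)=O(\epsilon^2n).$$
Theorem 3.4 gives $\Delta_n(\mathscr H)=O(\epsilon)$. □

## 4. The lower bound

The quadratic terms come from the birthday problem. We use functions that select one point from each of $N$ rows. At fixed accuracy, a target that selects too many points is exposed once the sample contains a few pairs of points from the same row, which takes about $\sqrt N$ examples. Uniform convergence requires about $N$ examples.

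Let $\eta,\gamma,\epsilon\in(0,1/2]$ and $q=\lceil4/\epsilon\rceil$. Let $P$ be uniform on $X=\{1,\dots,N\}\times\{1,\dots,q\}$. For $b\in\{1,\dots,q\}^N$, define
$$h_b(z,j)=\begin{cases}1,&b(z)=j,\\ \alpha\, b(z),&b(z)\ne j.\end{cases}$$
We use two versions of the class $\mathscr H$ of all these functions, and attach a number $a$ to each.

- In the *binary version*, $\alpha=0$ and $a=1$.
- In the *real version*, we assume that $2\eta q\le\gamma$, and take $\alpha=2\eta$ and $a=q/2$. Here the value of $h_b$ at any point of row $z$ determines $b(z)$.

**Lemma 4.1.** *Suppose that $N\ge m$. In either version, the failure probability of every target on $m$ examples is at most*
$$\max\left\{e^{-m/q},\ 2\exp\left(-\frac{am^2}{32Nq^2}\right)\right\}.$$
*Furthermore, $\Delta_n(\mathscr H)\ge\frac12\min(1,N/n)-1/q$ for every $n$.*

**Proof.** Fix $t:X\to\mathbb R$, and say that $h_b$ *fits* $x$ if $|h_b(x)-t(x)|<\eta$. Distinct values of the functions in $\mathscr H$ differ by at least $2\eta$, so all the functions that fit $x$ take the same value there. Let $D$ be the set of points that no function fits, and let $T$ be the set of other points at which this common value is $1$.

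Outside $D\cup T\cup\{h_b=1\}$ we have $|h_b-t|<\eta+\alpha q\le\eta+\gamma$. Since $P(h_b=1)=1/q$ and $\epsilon\ge4/q$, failure is impossible unless $P(D)\ge1/q$ or $P(T)\ge2/q$. In the first case, failure requires the sample to avoid $D$, which has probability at most $e^{-m/q}$. We may therefore assume that $|T|\ge2N$.

Let $\tau_z$ be the number of points of $T$ in row $z$. Then
$$\sum_z\lfloor\tau_z/2\rfloor\ge(|T|-N)/2\ge N/2.$$
For each row with $\tau_z\ge2$, let $I_z$ consist of the columns of $\lfloor\tau_z/2\rfloor$ of these points. Let $V_z$ be the set of points $x$ in the row such that every $h_b$ fitting $x$ has $b(z)\in I_z$. Let $V_z'$ be the set of remaining points $x$ in the row such that every $h_b$ fitting $x$ has $b(z)\notin I_z$. No function fits both a point of $V_z$ and a point of $V_z'$.

Each of $V_z$ and $V_z'$ contains at least $\lfloor\tau_z/2\rfloor$ points of $T$. In the real version they also partition the row, so one of them has at least $q/2$ points. Thus, in both versions,
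$$|V_z||V_z'|\ge a\lfloor\tau_z/2\rfloor .$$

Consider a sample with distribution $\mathrm{Po}(mP/2)$. Since $m\le N$, it meets a subset $V$ of a row with probability
$$1-e^{-m|V|/(2Nq)}\ge\frac{m|V|}{4Nq},$$
and these events are independent for disjoint sets. The probability that some function fits the whole sample is therefore at most
$$\exp\left(-\frac{m^2}{16N^2q^2}\sum_{z:\,\tau_z\ge2}|V_z||V_z'|\right)\le\exp\left(-\frac{am^2}{32Nq^2}\right).$$
The Poisson sample has length at most $m$ with probability at least $1/2$, and the probability that a sample can be fitted does not increase with its length. So the corresponding probability for exactly $m$ examples is at most twice this bound.

For the last assertion, take a sample of length $n$, and choose $b$ to select a sampled point in every row that the sample meets. Then $Ph_b=1/q$, while $nP_nh_b$ is at least the number of rows met. The expectation of this number is at least $N(1-e^{-n/N})\ge\frac12\min(n,N)$. □

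The linear term is supplied by independent functions.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ with the following property. If $\eta,\delta\le1/2$, $\epsilon\le1/8$ and $m\ge2\ln(1/\delta)/\epsilon$, then there are a distribution on a finite set and a $\{0,1\}$-valued class $\mathscr H$ for which $m$ is $(\eta,\gamma,\epsilon,\delta)$-sufficient and $\Delta_n(\mathscr H)\ge c_0\min(1,\sqrt{m/n})$ for every $n$.*

**Proof.** Let $M=\lfloor(9/8)^m\rfloor$, let $P$ be uniform on $\{0,1\}^M$, and let $h_1,\dots,h_M$ be the coordinate functions. Fix a target $t$. Where $h_i\ne h_j$, at least one of them differs from $t$ by $\eta$ or more. Hence $P(|h_i-t|\ge\eta)\ge1/4$ for all but at most one index $i$. The exceptional index contributes at most $(1-\epsilon)^m$ to the failure probability, which is therefore at most
$$M(3/4)^m+(1-\epsilon)^m\le(27/32)^m+e^{-\epsilon m}\le2e^{-\epsilon m}\le\delta .$$

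The variables $nP_nh_i$ are independent and binomial, with parameters $n$ and $1/2$. By the standard estimates for binomial tails, their expected largest deviation from $n/2$ is of order $\min(n,\sqrt{n\ln M})$. Since $\ln M$ is of order $m$, the result follows. □

**Proof of Theorem 2.2.** We use the real version for (a) and the binary version for (b). In (a), the assumption $\eta\le\gamma\epsilon/10$ ensures that $2\eta q\le\gamma$. In both cases, the second term in the claimed bound is within an absolute constant factor of
$$Q=\frac{a\epsilon m^2}{\ln(1/\delta)}.$$

For $c$ small enough in terms of $A$, Lemma 4.2 gives a class with $\Delta_n(\mathscr H)>A\epsilon$ for all $n<c_0^2m/(A\epsilon)^2$. If $am<32q^2\ln(2/\delta)$, then $Q=O(m/\epsilon)$, and this class proves the theorem.

Otherwise, put
$$N=\left\lfloor\frac{am^2}{32q^2\ln(2/\delta)}\right\rfloor .$$
Then $N\ge m$. Since $a\le q/2$, we also have $e^{-m/q}\le\delta$. By Lemma 4.1, $m$ is $(\eta,\gamma,\epsilon,\delta)$-sufficient. Provided that $\epsilon\le1/(2A+2)$, the same lemma gives $\Delta_n(\mathscr H)>A\epsilon$ for all $n\le N/((2A+2)\epsilon)$. Here $N/\epsilon$ is within an absolute constant factor of $Q$. The theorem follows on choosing whichever of the two classes gives the larger range of $n$. □

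## 5. Discussion

The passage from uniform convergence back to interpolation is standard. We record it with its failure probability.

**Proposition 5.1.** *If $2\Delta_n(\mathscr H)+n^{-1/2}\le\gamma\epsilon/4$, then $n$ is $(\eta,\gamma,\epsilon,e^{-\epsilon^2n/2})$-sufficient for $(\mathscr H,P)$, for every $\eta>0$.*

**Proof.** Fix $t$, and let $\phi_h=\min\{1,(|h-t|-\eta)_+/\gamma\}$. Failure implies that $\Gamma=\sup_h(P\phi_h-P_n\phi_h)$ is at least $\epsilon$. At each point, $\phi_h$ is a $(1/\gamma)$-Lipschitz function of the value of $h$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Symmetrization, contraction and desymmetrization (see [10]) give
$$\mathbb E\Gamma\le\frac2\gamma\,\mathbb E\sup_h\frac1n\sum_i\xi_ih(x_i)\le\frac2\gamma\left(2\Delta_n(\mathscr H)+n^{-1/2}\right)\le\frac\epsilon2 .$$
Changing one sample point changes $\Gamma$ by at most $1/n$, so the bounded differences inequality gives $\Pr(\Gamma\ge\epsilon)\le e^{-\epsilon^2n/2}$. □

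This proves one direction of Corollary 2.3. The other follows from Theorem 2.1(a), on taking $\delta=1/2$ and letting $\eta=\gamma=\epsilon$ tend to zero.

The bounds also show exactly where the square comes from. If $\delta\le e^{-\epsilon^2m/2}$, then the quadratic term in Theorem 2.1(a) is at most $2m/\epsilon^2$, and this is the level of confidence that Proposition 5.1 returns. Thus, up to changes in the accuracy parameters and factors depending only on them, uniform convergence begins at the sample length at which the failure probability of interpolation becomes exponentially small. Interpolation can become reliable with constant confidence at the square root of that length, but no sooner.

In the distribution-free setting it makes no qualitative difference whether the targets are arbitrary or belong to $\mathscr H$ [4, Theorem 2.1]. For a fixed distribution, arbitrary targets are essential. The distinction is known [15], and the following is a countable example.

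Let $X=[0,1)\cup\{1,2,\dots\}$, with half of Lebesgue measure on $[0,1)$ and mass $2^{-k-1}$ at the integer $k$. A function of *order $k$* is the indicator of $\{k\}\cup V$, where $V$ is a union of at most $k$ of the intervals $[i/k^2,(i+1)/k^2)$ in $[0,1)$. Its mean is at most $1/k$. Let $\mathscr H$ consist of the functions of all orders. Functions of large order can cover all the sample points in $[0,1)$, so $\Delta_n(\mathscr H)\ge1/2$ for every $n$.

Now fix an integer $k_0\ge2/\epsilon$. With probability tending to one, the sample contains $1,\dots,k_0$ and meets every interval used at these orders. Two distinct members of $\mathscr H$ that agree on such a sample both have order greater than $k_0$, and so differ on a set of measure less than $\epsilon$. Hence $\mathscr H$ approximates its own members from interpolated examples under $P$, although it is not Glivenko–Cantelli.

We have not tried to optimize the powers of the logarithms in Theorem 2.1. Also, the lower bound in Theorem 2.2(a) uses a tolerance $\eta$ much smaller than $\gamma$. When $\eta$, $\gamma$ and $\epsilon$ are all comparable, our results still determine the dependence on $m$ and $\delta$ for real-valued classes, but they place the coefficient of $m^2/\ln(1/\delta)$ only between $\epsilon$ and $1$, up to logarithms.

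## References

[1] Aiyer, S., Mansour, Y., Moran, S., Shao, H. and Waknine, T. (2026) Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.

[2] Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997) Scale-sensitive dimensions, uniform convergence, and learnability. *J. Assoc. Comput. Mach.* **44** 615–631.

[3] Alon, N., Hanneke, S., Moran, S. and Waknine, T. (2026) Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[4] Anthony, M. and Bartlett, P. L. (2000) Function learning from interpolation. *Combin. Probab. Comput.* **9** 213–225.

[5] Balogh, J., Morris, R. and Samotij, W. (2015) Independent sets in hypergraphs. *J. Amer. Math. Soc.* **28** 669–709.

[6] Benedek, G. M. and Itai, A. (1991) Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* **86** 377–389.

[7] Bernasconi, M., Castiglioni, M., Celli, A., Farina, G. and Malavolta, G. (2026) A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

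[8] Blais, E. and Seth, C. (2024) New graph and hypergraph container lemmas with applications in property testing. arXiv:2403.18777.

[9] Blanc, G. and Valiant, G. (2025) Adaptive and oblivious statistical adversaries are equivalent. In *Proc. 57th Annual ACM Symposium on Theory of Computing*, ACM Press, New York.

[10] Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

[11] Campos, M. and Samotij, W. (2024) Towards an optimal hypergraph container lemma. arXiv:2408.06617.

[12] Littlestone, N. and Warmuth, M. K. (1986) Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[13] Saxton, D. and Thomason, A. (2015) Hypergraph containers. *Invent. Math.* **201** 925–992.

[14] Talagrand, M. (1987) The Glivenko–Cantelli problem. *Ann. Probab.* **15** 837–870.

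[15] Vidyasagar, M. (2003) *Learning and Generalization: With Applications to Neural Networks*, second edition, Springer.
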